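# The Complexity of Exact Consensus Among Belief Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When several experts describe one domain by belief networks, a natural summary of their views keeps the conditional independencies asserted by at least $k$ of the $m$ experts. Matzkevich and Abramson proposed this summary in 1993, and asked for a model containing these independencies and no others. This paper determines the complexity of deciding whether a single network on the same variables is such a model. For fixed $k$ and $m$, the problem is polynomial if $k=1$ and *coNP*-complete if $k\ge2$.

The classification rests on three structural results. First, for fixed $m-k$, polynomially many tests decide whether every independency of a given network has enough votes. Second, any network structure can be identified, up to equivalence, in polynomial time from independence queries and counterexamples. Third, the independencies shared by just two networks can be exactly the solutions of an arbitrary Boolean circuit.

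## 1 INTRODUCTION

A knowledge-based system built with several experts must reconcile their accounts of the domain. If each account is a belief network (BN), the experts may disagree about probabilities and also about which variables are relevant to which. The second kind of disagreement determines what structure the combined system can have.

Matzkevich and Abramson [6] proposed settling it by a vote on each independency. The outcome of the vote need not be the independence model of any one network. They therefore represented it by a very large collection of networks, and turned to heuristics for choosing one. Later work has mostly continued with the optimization problems that this choice raises.

This paper returns to the original requirement. We ask when the vote can be represented by one network with no loss, how that network can be found, and how one can prove that none exists. Only structures are considered. All networks have the same $n$ variables, and none has hidden variables.

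## 2 THE GENERAL APPROACH

Let $D_1,\dots,D_m$ be the experts' DAGs (directed acyclic graphs), and let $I(D)$ be the set of independencies of a DAG $D$. For $1\le k\le m$, the *consensus* is

$$C_k=\{t:\ t\in I(D_i)\text{ for at least }k\text{ indices }i\}.$$

A DAG $D$ is *sound* if $I(D)\subseteq C_k$, and is an *exact consensus* if $I(D)=C_k$.

There are three obstacles to deciding whether an exact consensus exists.

The first is that $C_k$ need not obey the usual rules of independence, so the standard test for soundness fails. Take three experts on $\{a,b,c\}$, with arc sets $\{a\to b\}$, $\{b\to c\}$ and $\emptyset$. A majority accepts that $a$ is independent of $b$, and a majority accepts that $c$ is independent of $\{a,b\}$. These two statements generate the model of the arcless network. Yet only one expert accepts their consequence, that $b$ is independent of $\{a,c\}$. We give a valid test with at most $n^{2(m-k+1)}$ statements.

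The second is that a proof of nonexistence must exclude all DAGs at once. We show that if a dependency model is not the model of any DAG, then $O(n^5)$ of its truth values already prove this, and the proof can be checked in polynomial time.

The third is that a hardness proof must control *all* the shared independencies of its networks. We construct two networks whose consensus can be written down completely.

The outcome is as follows.

| Case | Does an exact consensus exist? |
|---|---|
| $k=1$, $m$ fixed | polynomial time |
| any fixed $2\le k\le m$ | *coNP*-complete |
| any fixed $3\le k\le m$, with a common ordering and in-degree at most 3 | *coNP*-complete |
| $k=1$, $m$ part of the input | *coNP*-complete |

## 3 PREVIOUS WORK

We use the framework of Pearl and Verma [7, 16]. A *triplet* $(X,Z,Y)$ consists of disjoint subsets of the variable set $V$, with $X$ and $Y$ nonempty. It asserts that $X$ and $Y$ are independent given $Z$, and is identified with $(Y,Z,X)$. Its *support* is $X\cup Z\cup Y$. A *dependency model* is a set of triplets. We omit braces around singletons.

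**Definition 1** *A dependency model is an intersectional graphoid if it is closed under these rules:*

- *Decomposition: $(X,Z,Y\cup W)\Rightarrow(X,Z,Y)$.*
- *Weak union: $(X,Z,Y\cup W)\Rightarrow(X,Z\cup W,Y)$.*
- *Contraction: $(X,Z,Y)$ and $(X,Z\cup Y,W)\Rightarrow(X,Z,Y\cup W)$.*
- *Intersection: $(X,Z\cup W,Y)$ and $(X,Z\cup Y,W)\Rightarrow(X,Z,Y\cup W)$.*

In such a model $M$, weak union and repeated intersection show that a triplet with support $S$ satisfies

$$(X,Z,Y)\in M\iff (x,S\setminus\{x,y\},y)\in M\ \text{ for all }x\in X,\ y\in Y.\tag{1}$$

Every vertex counts as its own ancestor and descendant. A path in a DAG $D$ is *active* given $Z$ if each collider on it has a descendant in $Z$ and no other interior vertex is in $Z$. The model $I(D)$ consists of the triplets with no active path from $X$ to $Y$.

Write $An(S)$ for the set of ancestors of $S$, and call $S$ *ancestral* if $An(S)=S$. The *family* of a vertex consists of the vertex and its parents. For ancestral $S$, the *moral graph* $G_D(S)$ is the undirected graph on $S$ obtained by making the family of each member of $S$ a clique. If $S\subseteq T$ are both ancestral, then $G_D(S)$ is a subgraph of $G_D(T)$.

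**Theorem 1** [5] *A triplet $(X,Z,Y)$ with support $S$ is in $I(D)$ iff $Z$ separates $X$ from $Y$ in $G_D(An(S))$.*

Membership in $I(D)$, and hence in $C_k$, is thus decidable in polynomial time. When $S$ is ancestral, the criterion says that no edge of $G_D(S)$ joins $X$ to $Y$.

Given a topological ordering of $D$, its *recursive basis* asserts that each variable is independent of its other predecessors, given its parents.

**Theorem 2** [7, 16] *$I(D)$ is an intersectional graphoid, and it is contained in every intersectional graphoid that contains a recursive basis of $D$. It also satisfies weak transitivity: if it contains $(x,Z,y)$ and $(x,Z\cup c,y)$, then it contains $(x,Z,c)$ or $(c,Z,y)$.*

Matzkevich and Abramson [6] proved that several arc-reversal problems are *NP*-hard. They left open how to find the ordering that preserves the most independencies, and how to apply entailment between networks to a consensus. Del Sagrado and Moral [3] constructed minimal independence maps for unions and intersections of models with a common ordering. Peña [8] proved that minimizing the parameters of a network sound for three unanimous experts is *NP*-hard. Recent work develops heuristics for tractable fusion [12]. These results do not determine when fusion can be exact.

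Verma and Pearl [17] decide whether an explicitly listed dependency model comes from a DAG. A consensus is given implicitly, and its list may be exponentially long. With independence queries alone, exponentially many may be needed even to verify a structure [18]. Shiragur, Zhang and Uhler [11] recover a coarsening of a DAG from polynomially many queries by discovering ancestral sets. Our identification procedure also discovers ancestral sets, and uses counterexamples to recover the whole model. The query model is Angluin's [1], and the general connection between query learning and short certificates is developed in [4].

## 4 FURTHER THEORETICAL DEVELOPMENT

Call a triplet $(X,Z,Y)\in M$ *inextensible* in $M$ if there is no variable $v$ outside its support for which $(X\cup v,Z,Y)$ or $(X,Z,Y\cup v)$ is in $M$.

In a DAG $D$, a *common child* of $X$ and $Y$ is a vertex with a parent in each. Let $S_D(X,Y)$ be the set of vertices that are not descendants of any common child. This set is ancestral.

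**Lemma 1** *If $(X,Z,Y)$ is inextensible in $I(D)$, then its support $S$ equals $S_D(X,Y)$. In particular, $S$ is ancestral and no edge of $G_D(S)$ joins $X$ to $Y$.*

**Proof.** Suppose $v\in An(S)\setminus S$. The component of $v$ in $G_D(An(S))-Z$ misses one of $X$ and $Y$, say $Y$. Since $An(S\cup v)=An(S)$, Theorem 1 gives $(X\cup v,Z,Y)\in I(D)$, a contradiction.

Thus $S$ is ancestral, and $G_D(S)$ has no edge from $X$ to $Y$. So $S$ contains no common child and, being ancestral, no descendant of one. Hence $S\subseteq S_D(X,Y)$.

If the inclusion is strict, let $v$ be topologically first in $S_D(X,Y)\setminus S$. Its parents lie in $S$. It is not a common child, so we may assume that it has no parent in $Y$. Then $S\cup v$ is ancestral, and its moral graph has no edge from $X\cup v$ to $Y$. This again contradicts inextensibility. □

For $r\ge1$, let $T_r(D)$ consist of the triplets $(X,Z,Y)\in I(D)$ with $|X|,|Y|\le r$ and support $S_D(X,Y)$. Here $X$ and $Y$ determine $Z$. So $T_r(D)$ has at most $n^{2r}$ members, and can be listed in time $n^{2r+O(1)}$.

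**Theorem 3** *Let $M_1,\dots,M_r$ be intersectional graphoids. Then $I(D)\subseteq M_1\cup\dots\cup M_r$ iff $T_r(D)\subseteq M_1\cup\dots\cup M_r$.*

**Proof.** Call a triplet *bad* if it is in $I(D)$ and in no $M_j$. We show that if there is a bad triplet, then there is one in $T_r(D)$.

Choose a bad triplet $(X,Z,Y)$ whose support $S$ is as large as possible. By (1), for each $j$ there are $x_j\in X$ and $y_j\in Y$ with $(x_j,S\setminus\{x_j,y_j\},y_j)\notin M_j$. Put

$$X'=\{x_1,\dots,x_r\},\qquad Y'=\{y_1,\dots,y_r\},\qquad t=(X',\,S\setminus(X'\cup Y'),\,Y').$$

By (1) again, $t$ is bad. Any extension of $t$ within $I(D)$ would be bad by decomposition, and would have larger support. So $t$ is inextensible, and Lemma 1 gives $t\in T_r(D)$. □

**Corollary 1** *Let $r=m-k+1$. A DAG $D$ is sound iff $T_r(D)\subseteq C_k$. In time $m\,n^{2r+O(1)}$, one can confirm soundness or find a triplet in $I(D)\setminus C_k$.*

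**Proof.** A triplet is outside $C_k$ iff some $r$ experts all reject it. Apply Theorem 3 to each set of $r$ experts. The test set is the same for all of them. □

We next consider how to find a DAG for a dependency model $M$, or prove that none exists. Two kinds of query are allowed. A *membership query* asks whether a triplet is in $M$. An *equivalence query* submits a DAG $H$. Its answer either confirms that $I(H)=M$, or supplies an arbitrary *counterexample*, a triplet in exactly one of the two models.

Membership queries alone do not suffice. Let $K(a,Z,b)$ be the DAG that orders the variables as $Z$, $a$, $b$, and then the rest, and has all forward arcs except $a\to b$. Its only independency is $(a,Z,b)$. Distinguishing a complete DAG from all of these takes at least $2^{n-2}$ membership queries.

**Theorem 4** *There is a deterministic algorithm that, for any dependency model $M$, finds a DAG $H$ with $I(H)=M$ or correctly reports that there is none. It runs in time polynomial in $n$, with $O(n^5)$ membership queries and at most $n^2$ equivalence queries.*

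A vertex of an undirected graph is *simplicial* if its neighbors are pairwise adjacent. We need a familiar fact about vertex elimination (cf. [10]).

**Lemma 2** *Suppose vertices are removed from a graph one at a time, each being simplicial when removed. If two remaining vertices are joined by a path whose interior vertices have all been removed, then they are adjacent.*

**Proof.** Take a shortest such path. If it has interior vertices, the first of them to be removed had adjacent neighbors on the path. So the path can be shortened. □

**The algorithm.** We keep a collection of *recorded* subsets of $V$, initially just $V$. Let $A(v)$ be the intersection of the recorded sets containing $v$. A set $S$ is *new* if $A(v)\not\subseteq S$ for some $v\in S$.

Variables with the same set $A(v)$ form a *block* $B$, and we write $A(B)$ for that set. Since $u\in A(v)$ implies $A(u)\subseteq A(v)$, we have

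$$u\in A(B)\setminus B\ \Longrightarrow\ A(u)\subseteq A(B)\setminus B.\tag{2}$$

List the blocks by nondecreasing $|A(B)|$. By (2), $A(B)\setminus B$ lies in blocks earlier than $B$.

For $S\subseteq V$, let $\Gamma(S)$ be the graph on $S$ in which $u,v$ are adjacent iff $(u,S\setminus\{u,v\},v)\notin M$. Each round has four steps.

1. For each block $B$, start with $R=A(B)$ and $G=\Gamma(A(B))$. While some $v\in R\cap B$ is simplicial in $G[R]$, declare its neighbors in $G[R]$ to be its parents, and remove it from $R$.
2. If some block $B$ ends with $R\cap B\ne\emptyset$, search its graph $G[R]$ for an edge $sx$ with $s\in B$ and $t=(s,R\setminus\{s,x\},x)\in M$. If there is none, reject. Otherwise go to step 4.
3. If every block was exhausted, let $H$ be the graph given by the declared parents, and submit it. If it is confirmed, output it. Otherwise let $t$ be the counterexample, and reject if $t\notin M$.
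4. Add outside variables to the two sides of $t$, staying in $M$, until it is inextensible. If its support $S$ is new, record $S$ and start another round. Otherwise reject.

**Proof of Theorem 4.** Order the variables by blocks, and within each block in reverse order of removal. All arcs of $H$ point forward, so $H$ is a DAG.

Recording a new set decreases $\sum_v|A(v)|$, which starts at $n^2$ and is at least $n$. So there are at most $n^2$ rounds. Each takes polynomial time and $O(n^3)$ membership queries. Any output has been confirmed. It remains to show that the algorithm never rejects when $M=I(D)$ for some DAG $D$.

Assume that $M=I(D)$. By Lemma 1, every recorded set is ancestral in $D$. Unions and intersections of ancestral sets are ancestral. So by (2), the sets $A(B)$ and $A(B)\setminus B$ are ancestral, as is the union of any initial segment of blocks. By Theorem 1, the graph $G$ used for block $B$ is $G_D(A(B))$.

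**Claim 1** *If a block is not exhausted, then step 2 finds a triplet and step 4 finds a new set.*

Let $s$ be the last member of $R\cap B$ in a topological ordering of $D$. Since $A(B)\setminus B$ is ancestral, $s$ has no proper descendant in $R$. Thus $s$ has no child in $T=An(R)\subseteq A(B)$, and its neighbors in $G_D(T)$ are exactly its parents.

As $s$ is not simplicial in $G[R]$, it has two nonadjacent neighbors $x,x'$ there. Suppose that neither $(s,R\setminus\{s,x\},x)$ nor $(s,R\setminus\{s,x'\},x')$ is in $M$. Then $G_D(T)\subseteq G$ contains paths from $s$ to $x$ and from $s$ to $x'$ with interiors outside $R$. Their second vertices are parents of $s$, and so are equal or adjacent. Deleting $s$ and joining the two paths connects $x$ to $x'$ through removed vertices only. This contradicts Lemma 2, so step 2 finds a triplet.

Now let $sx$ be whichever edge step 2 finds. By Lemma 1, the set $S$ of step 4 is ancestral and $sx$ is not an edge of $G_D(S)$. But $sx$ is an edge of $G_D(A(s))$. Hence $A(s)\not\subseteq S$, and $S$ is new.

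**Claim 2** *If all blocks are exhausted, then $I(H)\subseteq M$.*

Let $v\in B$, and let $U$ be the union of the blocks up to and including $B$. Both $U$ and $U\setminus B$ are ancestral. So if the $D$-family of a vertex of $U$ meets $B$, that vertex is in $B$. Every edge of $G_D(U)$ with an endpoint in $B$ is therefore an edge of $G=G_D(A(B))$.

Take a path in $G_D(U)$ from $v$ to one of its predecessors in our ordering, and stop it at the first predecessor $u$ that it meets. Its interior consists of members of $B$ removed before $v$, so it is a path in $G$. By Lemma 2, $u$ and $v$ are adjacent in $G$. Thus $u$ is a parent of $v$ in $H$.

The $H$-parents of $v$ therefore separate $v$ from its other predecessors in $G_D(U)$. By Theorem 1, the recursive basis of $H$ lies in $M$. The claim follows from Theorem 2.

**Claim 3** *A counterexample in step 3 leads to a new set.*

By Claim 2, the counterexample $t$ is in $M\setminus I(H)$. Let $(X,Z,Y)$ be its extension in step 4, with support $S$. Suppose that $S$ is not new, so that $A(v)\subseteq S$ for every $v\in S$.

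By construction, the $H$-family of each $v\in S$ is a clique of $G_D(A(v))$, which is a subgraph of $G_D(S)$. So $S$ is ancestral in $H$, and $G_H(S)\subseteq G_D(S)$. By Lemma 1, the latter graph has no edge from $X$ to $Y$. Hence $(X,Z,Y)\in I(H)$. Decomposition gives $t\in I(H)$, a contradiction.

The three claims exclude every way of rejecting. □

**Corollary 2** *If $M$ is not the model of a DAG, then there is a set of $O(n^5)$ triplets on which no DAG model agrees with $M$.*

**Proof.** Take the triplets queried or supplied during a rejecting run. If some $I(D)$ agreed with $M$ on all of them, the same run would be a valid rejecting run for $I(D)$. □

## 5 COMPLEXITY ANALYSIS

Our problem is **EC**$(k,m)$: *Given DAGs $D_1,\dots,D_m$ on $V$, is there a DAG $D$ on $V$ with $I(D)=C_k$?* Section 4 provides the upper bounds.

**Theorem 5** ***EC** is in coNP, even when $k$ and $m$ are part of the input. For $k=1$ it can be decided, and an exact consensus found if there is one, in time $m\,n^{2m+O(1)}$.*

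**Proof.** Apply Theorem 4 to $M=C_k$. Membership queries are answered by counting votes. A certificate of nonexistence is the list of counterexamples in a rejecting run. The verifier repeats the run, and checks each counterexample against $C_k$ and the submitted DAG. Such a list exists iff there is no exact consensus.

For $k=1$, we can also answer an equivalence query $H$. Test whether a recursive basis of each $D_i$ lies in $I(H)$. A failure gives a counterexample, and otherwise Theorem 2 gives $C_1\subseteq I(H)$. Corollary 1, with $r=m$, handles the reverse inclusion. □

For the lower bound, we describe the entire consensus of two suitably chosen networks.

**Theorem 6** *Let $F$ be $\{a,b\}$ or $\{a,b,c\}$. From a circuit of binary NOR gates, with $s$ inputs and gates in all, one can construct in polynomial time two DAGs on $O(s)$ variables, including $F$, such that*

$$I(D_1)\cap I(D_2)=\{(a,\,Z_\tau\cup J,\,b):\ \tau\text{ is an accepted input},\ J\subseteq F\setminus\{a,b\}\}.$$

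*The sets $Z_\tau$ are distinct and disjoint from $F$.*

**Proof.** For each gate $g=\mathrm{NOR}(x,y)$, write the clauses

$$(g\vee x\vee y),\qquad(\neg g\vee\neg x),\qquad(\neg g\vee\neg y).$$

Add $(o\vee o)$ for the output $o$. The satisfying assignments correspond bijectively to the accepted inputs, and we identify the two. Note that each three-literal clause $(\ell_1\vee\ell_2\vee\ell_3)$ is accompanied by $(\neg\ell_1\vee\neg\ell_2)$.

Let $W$ consist of:

- four vertices $\ell^{ij}$, of *type* $(i,j)\in\{0,1\}^2$, for each of the two literals $\ell$ of each variable;
- a vertex $w_C$, with no type, for each three-literal clause $C$;
- the members of $F$, where $a,b,c$ have types $(0,0),(1,1),(0,1)$ respectively.

Define an undirected graph $P$ on $W\cup\{p_0,p_1\}$ as follows.

- (P1) Join each vertex of type $(i,j)$ to $p_i$.
- (P2) Join $\ell^{0j}$ to $(\neg\ell)^{1j'}$, for all $\ell,j,j'$.
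- (P3) For $C=(\ell_1\vee\ell_2\vee\ell_3)$, add the path $\ell_1^{00},w_C,\ell_2^{11}$.

Define an undirected graph $Q$ on $W\cup\{q_0,q_1\}$ as follows.

- (Q1) Join each vertex of type $(i,j)$ to $q_j$, and each $w_C$ to $q_0$.
- (Q2) Join $\ell^{i0}$ to $(\neg\ell)^{i'1}$, for all $\ell,i,i'$.
- (Q3) For each two-literal clause, written $(\neg\ell_1\vee\neg\ell_2)$, join $\ell_1^{00}$ to $\ell_2^{11}$ and $\ell_2^{00}$ to $\ell_1^{11}$.
- (Q4) For $C=(\ell_1\vee\ell_2\vee\ell_3)$, join $w_C$ to $\ell_1^{11}$, $\ell_2^{11}$ and $(\neg\ell_3)^{11}$.

Call $U\subseteq W$ a *solution* if $p_0,p_1$ are disconnected in $P-U$ and $q_0,q_1$ are disconnected in $Q[U\cup\{q_0,q_1\}]$.

The first condition holds iff $U$ meets every edge (P2) and every path (P3). The second holds iff $U$ spans no edge of $Q$. Indeed, each vertex of $W$ is adjacent to exactly one $q_j$, and each edge of $Q$ within $W$ joins a neighbor of $q_0$ to a neighbor of $q_1$.

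For a satisfying assignment $\tau$, let $U_\tau$ contain all copies of the true literals, and the vertices $w_C$ for which $\ell_1$ and $\ell_2$ are both false.

**Claim 4** *$U$ is a solution iff $U\setminus F=U_\tau$ for a satisfying assignment $\tau$.*

Each $U_\tau$ meets all edges (P2) and paths (P3), and spans none of the edges (Q2)–(Q4). The members of $F$ affect neither condition.

Conversely, let $U$ be a solution and $x$ a variable. By (P2), $U$ contains both $x^{00},x^{01}$ or both $(\neg x)^{10},(\neg x)^{11}$. So for one literal $\ell$ of $x$, it contains copies with both values of the second index. By (Q2), it contains no copy of $\neg\ell$. By (P2), it then contains all copies of $\ell$. This defines an assignment $\tau$, which satisfies the two-literal clauses by (Q3).

Consider $C=(\ell_1\vee\ell_2\vee\ell_3)$. If $\ell_1$ or $\ell_2$ is true, (Q4) excludes $w_C$ from $U$. If both are false, (P3) puts $w_C$ in $U$, and (Q4) then makes $\ell_3$ true. This proves the claim.

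We now build the DAGs. Let $E_P$ and $E_Q$ be disjoint sets of new variables, one for each edge of $P$ and of $Q$ respectively. Each DAG has three layers.

| | First layer | Middle layer | Last layer |
|---|---|---|---|
| $D_1$ | $\{q_0,q_1\}$ | $W\cup\{p_0,p_1\}\cup E_P$ | $E_Q$ |
| $D_2$ | $E_P$ | $W\cup\{q_0,q_1\}\cup E_Q$ | $\{p_0,p_1\}$ |

Make each outer layer a complete DAG, and include every arc from an earlier layer to a later one. In the middle layer of $D_1$, draw arcs *into* each member of $E_P$ from its two endpoints. In the middle layer of $D_2$, draw arcs *from* each member of $E_Q$ to its two endpoints. The middle layers are the usual representations of edges by selection variables and latent variables [9]. Here the outer layers of each network force the variables of the other to play those roles. Put $L=E_P\cup\{q_0,q_1\}$.

**Claim 5** *$(u,Z,v)\in I(D_1)\cap I(D_2)$ iff $u,v\in W$, $Z=L\cup U$ for some $U\subseteq W\setminus\{u,v\}$, and $u,v$ are disconnected both in $P-U$ and in $Q[U\cup\{u,v,q_0,q_1\}]$.*

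Every variable outside $W$ is adjacent to all others in one of the DAGs. So a shared independency has $u,v\in W$. First-layer variables are then common parents of $u$ and $v$, and must be in $Z$. Last-layer variables are common children, and cannot be in $Z$. Hence $Z=L\cup U$.

Given such a $Z$, a path from $u$ to $v$ that visits the first layer is blocked at its topologically first vertex. A path that visits the last layer is blocked at its topologically last vertex. Only paths in the middle layer remain.

In $D_1$, these correspond to paths of $P$. Their colliders are members of $E_P\subseteq Z$, so they are active iff they avoid $U$. In $D_2$, they correspond to paths of $Q$. Their noncolliders are members of $E_Q$, which is disjoint from $Z$. Their colliders are vertices of $Q$, which have no proper descendant in $Z$. So they are active iff all their interior $Q$-vertices lie in $U\cup\{q_0,q_1\}$. This proves the claim.

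Suppose now that $u,v,U$ are as in Claim 5. Each of $u,v$ is adjacent in $Q$ to some $q_j$, so $q_0$ and $q_1$ are also disconnected in $Q[U\cup\{u,v,q_0,q_1\}]$. Thus $U\cup\{u,v\}$ spans no edge of $Q$.

Each of $u,v$ is also connected to some $p_i$ in $P-U$. For a typed vertex this is (P1). For $w_C$, its two neighbors $\ell_1^{00},\ell_2^{11}$ in $P$ are adjacent in $Q$ by (Q3), so one of them is outside $U$. Hence $p_0,p_1$ are disconnected in $P-U$.

It follows that $U$, $U\cup u$ and $U\cup v$ are all solutions. Distinct sets $U_\tau$ differ in at least eight vertices, so Claim 4 forces $u,v\in F$. The pair $a,c$ is connected through $p_0$, and the pair $b,c$ through $q_1$. Therefore $\{u,v\}=\{a,b\}$.

Conversely, let $U$ be a solution avoiding $a$ and $b$. Then $U\cup\{a,b\}$ is a solution too, so $a,b,U$ satisfy Claim 5. Finally, decomposition shows that a shared triplet can have no larger sides than $\{a\}$ and $\{b\}$. The theorem follows, with $Z_\tau=L\cup U_\tau$. □

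**Theorem 7** *Fix $1\le k\le m$. Then **EC**$(k,m)$ is solvable in polynomial time if $k=1$, and is coNP-complete if $k\ge2$.*

**Proof.** By Theorem 5, only hardness remains. Apply Theorem 6 with $F=\{a,b,c\}$.

If the circuit accepts nothing, the two networks share no independency, and a complete DAG is an exact consensus. If it accepts $\tau$, they share $(a,Z_\tau,b)$ and $(a,Z_\tau\cup c,b)$, but neither $(a,Z_\tau,c)$ nor $(c,Z_\tau,b)$. Weak transitivity fails, so there is no exact consensus.

This settles $k=m=2$. For the other cases, add $k-2$ arcless DAGs, which vote for every triplet, and $m-k$ complete DAGs, which vote for none. □

The construction also bears on the problem of finding a consensus.

**Corollary 3** *Let $k=m=2$.*

*(i) Unless $NP=RP$, no polynomial-time algorithm finds an exact consensus on all inputs that have one.*

*(ii) It is NP-hard to decide whether some sound DAG has even one independency.*

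*(iii) Expressing $C_2$ as a union of DAG models can require $2^{\Omega(n)}$ DAGs.*

**Proof.** Use Theorem 6 with $F=\{a,b\}$. Nonadjacent vertices of a DAG can always be separated, so in a sound DAG every pair except $a,b$ is adjacent. Each other variable is then a common neighbor of $a$ and $b$, and the directions of its two arcs determine whether it belongs to a separating set. A sound DAG therefore has at most one independency. Each shared independency is represented by the sound DAG $K(a,Z_\tau,b)$.

This proves (ii). For (iii), use a linear-size circuit that accepts every input.

For (i), an exact consensus exists whenever the circuit accepts at most one input, and it is a complete DAG iff the circuit accepts none. Distinguishing these two cases in polynomial time implies $NP=RP$ [14]. □

Part (ii) applies to the ordering problem left open in [6]. On these instances, the best ordering preserves one independency if the circuit is satisfiable, and none otherwise. Unless $P=NP$, the number of nontrivial independencies preserved cannot be approximated in polynomial time within any ratio.

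The networks of Theorem 6 are dense and have conflicting orderings. Once three votes are required, neither feature is needed.

**Theorem 8** *Fix $3\le k\le m$. Then **EC**$(k,m)$ is coNP-complete even if every input is obtained by deleting at most one arc from a single DAG of in-degree at most 3.*

**Proof.** Satisfiability is *NP*-complete for CNF formulas in which each variable occurs at most three times [13]. By renaming literals, we may assume that each variable occurs negatively at most once. Let there be $s\ge1$ clauses.

Construct a DAG $E$ with roots $a,u_0,\dots,u_s$, and a root $r_x$ for each variable $x$. Add:

- a node $w_x$ with parents $a,r_x$, for each variable $x$;
- a node with parents $u_{j-1},u_j,w_x$, for each positive occurrence of $x$ in clause $j$;
- two nodes, with parent sets $\{u_{j-1},r_x\}$ and $\{r_x,u_j\}$, for a negative occurrence of $x$ in clause $j$.

The next claim is a bounded-in-degree form of the hardness of recognizing conditional instruments [15].

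**Claim 6** *The formula is satisfiable iff some set $Z$ avoiding $a,u_0,u_s$ has $(a,Z,u_s)\in I(E)$ and $(u_0,Z,u_s)\notin I(E)$.*

Let $T$ consist of $An(Z)$ and all roots. Extra roots are isolated in the moral graph, so both triplets can be evaluated in $G_E(T)-Z$.

Given a satisfying assignment, let $Z$ contain the occurrence nodes of all true literals, and $w_x$ for each true $x$. Then $T\setminus Z$ consists of the roots. The component of $a$ contains only $a$ and the $r_x$ with $x$ true. A true literal of clause $j$ supplies either the edge $u_{j-1}u_j$ or a path $u_{j-1},r_x,u_j$. So $Z$ is as required.

Conversely, given $Z$, declare $x$ true iff $w_x\in T$. Take a path from $u_0$ to $u_s$ in $G_E(T)-Z$. It avoids $a$ and the neighbors of $a$. So it avoids every $w_x$, and every $r_x$ with $x$ true. Once $a$ and the $w_x$ are deleted, the nodes belonging to different clauses are linked only through the $u_j$. The path must therefore pass from $u_{j-1}$ to $u_j$ within clause $j$, for every $j$. This requires either a positive occurrence node in $T$, whose variable is then true, or passage through some $r_x$ with $\neg x$ in the clause, and then $x$ is false. Every clause is satisfied, proving the claim.

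Obtain $D$ from $E$ by adding two new leaves $a',b'$ and the three arcs

$$a\to a',\qquad a\to u_0,\qquad u_s\to b'.$$

Let $D_1,D_2,D_3$ omit the first, second and third of these arcs respectively. Put $M=I(D_1)\cap I(D_2)\cap I(D_3)$, which contains $I(D)$.

Suppose that $M\ne I(D)$. By decomposition, some $(u,Z,v)\in M$ has an active path in $D$. The three special arcs leave roots of $D$, so none of them lies on a directed path starting at a collider. Since deleting any one of them destroys the active path, all three lie on it. The path thus has the form

$$a'\leftarrow a\to u_0\to\cdots\leftarrow u_s\to b',$$

and $a,u_0,u_s\notin Z$. Its portion from $u_0$ to $u_s$ is active in $E$. Moreover, $(a',Z,b')\in I(D_2)$ gives $(a,Z,u_s)\in I(E)$. By Claim 6, the formula is satisfiable. So for an unsatisfiable formula, $M=I(D)$.

Now suppose that the formula is satisfiable, and take $Z$ from Claim 6. Both $(a',Z,b')$ and $(a',Z\cup u_0,b')$ are in $M$. In $D_1$ and $D_3$ this is because an endpoint is isolated. In $D_2$ it follows from $(a,Z,u_s)\in I(E)$, since conditioning on the root $u_0$ creates no moral edge. However, $(a',Z,u_0)\notin I(D_3)$ and $(u_0,Z,b')\notin I(D_2)$. So $M$ violates weak transitivity and is not a DAG model.

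Finally, take $k-2$ copies of $D_1$, one each of $D_2$ and $D_3$, and $m-k$ copies of $D$. For these experts, $C_k=M$. □

It remains to show that the dependence on $m$ in the tractable case is necessary.

**Theorem 9** *For $k=1$ and $m$ part of the input, **EC** is coNP-complete. Under the Exponential Time Hypothesis, neither this problem nor testing soundness for $k=1$ has an algorithm with running time $f(m)\,n^{o(m)}$, for any computable $f$.*

**Proof.** Consider a graph with vertex classes $V_1,\dots,V_m$, where $m\ge2$. Deciding whether it has a clique with one vertex in each class is *NP*-hard, and has the stated conditional lower bound [2].

For each vertex $v$, introduce variables $x_v$ and $y_v$. Let $D_0$ contain a complete DAG on the $x_v$. Add an arc $x_u\to y_v$ whenever $u,v$ are nonadjacent and lie in different classes. For $1\le i\le m$, obtain $D_i$ from $D_0$ by adding $x_v\to y_v$ for all $v\in V_i$. Then $C_1\subseteq I(D_0)$.

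In these DAGs the parents of every vertex are pairwise adjacent. Their independencies are therefore the separations of their underlying undirected graphs [7].

Suppose that some triplet lies in $I(D_0)\setminus C_1$. Assigning each component left by its separator to a side, extend it to a triplet $(X,Z,Y)\in I(D_0)\setminus C_1$ whose support contains all variables. For each $i$, there is then a vertex $v_i\in V_i$ with $x_{v_i}$ and $y_{v_i}$ on opposite sides. The $x_{v_i}$ are pairwise adjacent, so they all lie on one side. Hence $D_0$ has no arc $x_{v_i}\to y_{v_j}$, and the $v_i$ form a clique. So if there is no such clique, $D_0$ is an exact consensus.

Conversely, given a clique $v_1,\dots,v_m$, let $X=\{x_{v_1},\dots,x_{v_m}\}$ and $Y=\{y_{v_1},\dots,y_{v_m}\}$, and let $Z$ contain all other variables. Then $(X,Z,Y)\in I(D_0)\setminus C_1$, so $D_0$ is not sound. Each pair $x\in X$, $y\in Y$ is nonadjacent in some $D_i$ with $i\ge1$, so $(x,V\setminus\{x,y\},y)\in C_1$. Thus $C_1$ violates (1) and is not a DAG model. □

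## 6 SUMMARY

The aim stated by Matzkevich and Abramson was a model holding exactly the independencies that enough experts support. For every fixed panel size and threshold, we have determined how hard it is to tell whether one belief network achieves this aim. The problem is polynomial when one vote suffices, and *coNP*-complete as soon as two are required.

Two tasks remain feasible at every threshold. For a fixed panel, one can check in polynomial time that a proposed network asserts nothing with too few votes. For any panel, the absence of an exact consensus has a short and efficiently checkable proof. The second fact comes from an identification procedure that applies to all dependency models.

One natural restriction is not settled here. For $k\ge3$, hardness persists when the experts share an ordering and use at most three parents per variable. For $k=2$, we do not know whether either condition makes the problem tractable.
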